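# The value of a forecast for the timing of life history events under soft disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a population whose members gain by arriving before their competitors, while a disturbance at a random date kills a fraction $1-p$ of those already present. Bertacchi, Zucca and Ambrosini found the equilibrium when only the law of this date is known. We ask what changes when individuals can forecast it. If they all receive the same forecast, the equilibrium fitness does not change. For general forecasts, we consider the fractions of the population which arrive at the earliest date and before the disturbance. We show that three linear inequalities describe, up to closure, all their possible joint laws at equilibrium. Conditionally independent and arbitrarily accurate forecasts already produce a dense set of these laws. We compute the supremum of the equilibrium fitness and determine the infimum within a factor of two. If $a>0$ is the competition parameter, some forecast makes the collective optimum an equilibrium exactly when $p<(1-e^{-a})/a$. When $p=0$ no forecast can lower the equilibrium fitness, whereas for every $0<p<1$ there are arbitrarily accurate forecasts with an equilibrium worse than the uninformed one.

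## 1. Introduction

An animal which must decide when to migrate or breed usually has some information about the coming season. Temperature, wind and the state of the vegetation all give hints about the last spell of bad weather. Some hints are perceived by the whole population, while others depend on where each individual happens to be. Without competition, an optimally used hint cannot be harmful, and the use of such cues is a classical subject [7, 13]. Under competition for early arrival [12] the matter is less clear, because the competitors are informed too.

Iwasa and Levin [10] modelled the conflict between early arrival and a lethal disturbance. Bertacchi, Zucca and Ambrosini [5] treated a *soft* disturbance, which each individual survives with probability $p$. They proved that the equilibrium is unique and that, above a critical competition, part of the population arrives at the earliest possible date. They also showed that the equilibrium fitness is smaller than the collective optimum and does not depend on the law of the date of the disturbance. This independence suggests that knowledge of the date is worthless to the population. We show that this is true for shared knowledge and false for private knowledge, and we determine how large the effect can be.

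Studying a game under all information structures at once is the approach of Bergemann and Morris [4]. It was carried out for first-price auctions in [3], and extended to nonatomic games with finitely many actions and states in [11]. The idea that dispersed information about a critical date restrains a race comes from Abreu and Brunnermeier [1]. Our construction also uses the fact, familiar from global games [6], that the prior looks flat when the noise is small. Information is known to be sometimes harmful in traffic models [2], its design has been studied for a scheduling game in [9], and public and private information have different values in the fishery model of [8]. None of these works covers the present game. The general theory gives one constraint for each pair of dates, and our main step is to reduce this family to three inequalities.

The paper is organized as follows. Section 2 adds cues to the model of [5]. In Section 3 we show that public cues do not change the fitness (Proposition 3.3) and we characterize the equilibrium outcomes up to closure (Theorem 3.4). Section 3.1 deals with the best and the worst fitness (Theorems 3.6 and 3.7), Section 3.2 with massive arrivals, and Section 3.3 with an explicit example. The results are discussed in Section 4, and all proofs are in Section 5.

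## 2. The model

Throughout the paper $a>0$, $p\in[0,1)$ and $q:=1-p$. The date $X$ of the disturbance has a density $f$ supported in $[0,\bar t_f]$. Suppose that the arrival dates have law $\mu$ on $[0,+\infty)$, with distribution function $F_\mu$. As in [5], when $X=x$ an individual arriving at $y$ has fitness

$$
\psi_\mu(y|x)=\begin{cases} p\,e^{-aF_\mu(y)} & \text{if } y\le x,\\ e^{aqF_\mu(x)-aF_\mu(y)} & \text{if } y>x.\end{cases}
$$

A *cue* is a random probability measure $\kappa$ on a standard Borel space of signals, defined jointly with $X$. Given $(X,\kappa)$, individuals receive independent signals with law $\kappa$ before the season starts. We denote by $Z$ the signal of one individual. The cue is

- *public* if $\kappa=\delta_Z$, so that everybody has the same signal;
- *private* if $\kappa$ is a function of $X$, so that the signals are independent given $X$;
- *$\eta$-accurate* if $\mathbb P(|\hat X(Z)-X|>\eta)<\eta$ for some function $\hat X$.

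A *strategy* is a probability kernel $\sigma$ from signals to dates. The population is infinite, so its arrivals have the random law $\mu=\int\sigma(z,\cdot)\kappa(\mathrm dz)$. We call $\sigma$ an *equilibrium* if, for almost every $z$, the measure $\sigma(z,\cdot)$ is concentrated on the maximizers of

$$
y\mapsto\mathbb E[\psi_\mu(y|X)\mid Z=z].
$$

This is the requirement that no mutant has an advantage, which defines an evolutionarily stable strategy in [5]. The *average fitness* is $\bar\lambda:=\mathbb E\int\psi_\mu(y|X)\mu(\mathrm dy)$.

An individual can always replace its date $y$ by a measurable function $\delta(y)$ of it. Hence, at equilibrium,

$$
\mathbb E\int\big[\psi_\mu(y|X)-\psi_\mu(\delta(y)|X)\big]\mu(\mathrm dy)\ge0. \tag{2.1}
$$

**Remark 2.1.** We recall the case without information [5, Section 3]. Let $C:=\int_1^{e^a}\mathrm dz/(z^q-p)$. There is a unique equilibrium. Its fitness $\lambda=\lambda(a,p)$ and its mass $\gamma$ at date $0$ are as follows.

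1. If $pC\le1$, then $\gamma=0$ and $\lambda=1/(1+qC)\ge p$. In particular $\lambda(a,0)=1/(1+a)$.
2. If $pC>1$, then $\lambda=pe^{-a\gamma}$, where $\gamma\in(0,1)$ is the unique solution of
$$
pe^{-a\gamma}\int_{e^{a\gamma}}^{e^a}\frac{\mathrm dz}{z^q-p}=1. \tag{2.2}
$$

Moreover $\gamma\to p$ as $a\to\infty$. The largest average fitness over all strategies, in equilibrium or not, is

$$
m(a):=(1-e^{-a})/a,
$$

which we call the *collective optimum*. We set $m(0):=1$.

## 3. Main results

We summarize a season by two numbers: the fraction of the population which arrives at date $0$, and the fraction exposed to the disturbance. It is convenient to multiply both by $a$.

**Definition 3.1.** The *outcome* of an equilibrium is the law of $(g,s):=(aF_\mu(0),aF_\mu(X))$ on the triangle $\Delta:=\{0\le g\le s\le a\}$. On $\Delta$ we define

$$
P:=pe^{-g},\qquad Q:=e^{qs-a},\qquad B_-:=p(e^{-g}-e^{-s}),\qquad B_+:=e^{-ps}-Q,
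$$

$$
B:=B_-+B_+,\qquad W:=(gP+B)/a.
$$

Here $P$ is the fitness at date $0$, and $Q$ is the fitness of an individual who waits for the disturbance and for everybody else. If arrivals at positive dates have no atoms, those before and after $X$ contribute $B_-/a$ and $B_+/a$ to the mean fitness $W$ of the season. Since $B_-=\int_g^spe^{-r}\mathrm dr$ and $B_+=\int_s^ae^{qs-r}\mathrm dr$,

$$
B_-\le(s-g)P,\qquad\text{and}\qquad B_+>(a-s)Q\ \text{ if } s<a. \tag{3.1}
$$

**Definition 3.2.** A probability measure $\pi$ on $\Delta$ is *admissible* if

$$
\mathbb E_\pi[g(P-Q)]\ge0, \tag{C1}
$$

$$
\mathbb E_\pi[B-(a-g)P]\ge0, \tag{C2}
$$

$$
\mathbb E_\pi[B-(a-g)Q]\ge0. \tag{C3}
$$

It is *regular* if, in addition, it has finite support contained in $\{s<a\}$, (C2) and (C3) are strict, and either (C1) is strict or $g=0$ almost surely. We denote by $\lambda^-(a,p)$ and $\lambda^+(a,p)$ the minimum and the maximum of $\mathbb E_\pi W$ on the weakly compact set of admissible laws.

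Condition (C1) says that those who arrive at $0$ do not gain, on average, by arriving last. Conditions (C2) and (C3) say that the others do not gain, on average, by arriving at $0$ or last.

**Proposition 3.3.** *Every equilibrium with a public cue has the same outcome, and the same average fitness $\lambda(a,p)$, as the equilibrium without information.*

With private cues the situation is very different.

**Theorem 3.4.** *Let $a>0$, $p\in[0,1)$ and let $f$ be any density supported in $[0,\bar t_f]$.*

1. *For every cue, the outcome $\pi$ of every equilibrium is admissible and $\bar\lambda=\mathbb E_\pi W$.*
2. *For every regular $\pi$ and every $\eta>0$ there is a private $\eta$-accurate cue which has an equilibrium with outcome $\pi$. In this equilibrium each signal prescribes a single date. If $f>0$ almost everywhere on $[0,\bar t_f]$, every other date is strictly worse.*
3. *The admissible laws form the weak closure of the set of equilibrium outcomes. Every equilibrium has $\bar\lambda\in[\lambda^-,\lambda^+]$, and every value in $(\lambda^-,\lambda^+)$ occurs with arbitrarily accurate private cues.*

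Thus, up to closure, the intermediate dates impose no further constraint. Neither $f$ nor a requirement of high accuracy affects $\lambda^-$ and $\lambda^+$.

### 3.1 The best and the worst cues

**Definition 3.5.** If $p\le m(a)$ let $g_+:=0$. Otherwise let $g_+\in(0,a)$ be the solution of

$$
e^{qg}\,m(a-g)=p.
$$

The solution exists and is unique, because the left-hand side increases strictly from $m(a)$ to $e^{qa}$.

**Theorem 3.6.** *We have*

$$
\lambda^+(a,p)=\begin{cases} m(a) & \text{if } p\le m(a),\\ pe^{-g_+} & \text{if } p>m(a),\end{cases}
$$

*and $\lambda^+<m(a)$ in the second case. The value $\lambda^+$ is attained by an equilibrium of some cue if and only if $p<m(a)$. In that case the cue can be chosen private and arbitrarily accurate.*

At the other end of the interval, hard and soft disturbances behave differently.

**Theorem 3.7.**

1. *If $p=0$, then $\lambda^-=\lambda=1/(1+a)$.*
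2. *If $0<p<1$, then $\lambda^-(a,p)<\lambda(a,p)$ for every $a>0$. Hence there are arbitrarily accurate private cues with an equilibrium whose fitness is lower than without information.*
3. *For all $a>0$ and $p\in[0,1)$,*
$$
\frac{e^{-pa}}{(1+a)^{q}}\le\lambda^-(a,p)\le\frac{2e^{-pa}}{(1+a)^{q}}.
$$

For example, when $a=5$ and $p=1/2$ we have $\lambda\approx0.051$, while $\lambda^+\approx0.138$ and $m(a)\approx0.199$. Under strong competition the three levels of fitness have different orders of magnitude.

**Proposition 3.8.** *For fixed $p\in(0,1)$, as $a\to\infty$,*

$$
\lambda^-\sim(qa)^{-q}e^{-pa},\qquad\lambda\sim pe^{-pa},\qquad\lambda^+\sim p\,(pa)^{-1/q}.
$$

### 3.2 Massive arrivals

We say that there are *massive arrivals* if $\mathbb P(g>0)>0$. Without information they occur exactly when $pC>1$. Once all cues are allowed, this threshold splits into two.

**Corollary 3.9.**

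1. *If $p\le e^{-a}$, no equilibrium of any cue has massive arrivals.*
2. *If $e^{-a}<p<m(a)$, some private cue has an equilibrium with massive arrivals, and some private cue has an equilibrium without them.*
3. *If $p\ge m(a)$, every equilibrium of every cue has massive arrivals.*

The following table collects the results on the fitness.

| Cues | Infimum of the equilibrium fitness | Supremum |
|---|---|---|
| none, or public | $\lambda(a,p)$ | $\lambda(a,p)$ |
| all, $p=0$ | $\lambda(a,0)$ | $m(a)$, attained |
| all, $0<p<m(a)$ | less than $\lambda(a,p)$ | $m(a)$, attained |
| all, $p\ge m(a)$ | less than $\lambda(a,p)$ | $pe^{-g_+}$, not attained |

### 3.3 An explicit cue for a uniform disturbance

The collective optimum can be reached with a very simple cue.

**Proposition 3.10.** *Let $X$ be uniform on $[0,1]$ and let $k\ge2$ be an integer with $p\le(1-1/k)\,m(a)$. Suppose that each individual observes the earliest of $k$ independent uniform dates in $[X,1]$, drawn independently for different individuals. Then arriving at the observed date is an equilibrium, and $\bar\lambda=m(a)$.*

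Each individual knows a safe date, but not its margin of safety. Arriving earlier would improve its rank, and the risk of meeting the disturbance offsets this gain.

## 4. Discussion

We have studied how information about a disturbance affects a competing population. Three conclusions stand out.

First, accuracy alone does not determine the value of a cue. Any advantage of a shared forecast is consumed by competition. Arbitrarily accurate private forecasts can give every fitness strictly between $\lambda^-$ and $\lambda^+$, depending on the law of their errors.

Second, the inefficiency found in [5] can disappear without any altruism. When $p<m(a)$, suitable private signals arrange the population in a queue behind the disturbance, and nobody gains by leaving it. When $p\ge m(a)$ the earliest date is too attractive for this. Even then, for fixed $p>0$, the best fitness decays only polynomially in $a$, whereas the uninformed one decays exponentially.

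Third, information can be harmful only if the disturbance is soft. For $p=0$ we have $aW=1-Q$, so a season which is bad for the population is good for an individual who waits until the end. The option of waiting then guarantees the uninformed fitness. For $p>0$ this linear relation is lost.

These statements concern the expected fitness, as in [5], and the set of possible equilibria. A given cue may have other equilibria, and we do not study which one natural selection would reach. Our cues have an error density which jumps at the true date, and it would be interesting to know the value selected by Gaussian errors. For $p>0$ we have no closed formula for $\lambda^-$, and we do not know whether an equilibrium attains it.

## 5. Proofs

We begin with the necessity of the three inequalities and with an approximation lemma.

**Lemma 5.1.** *At equilibrium, almost surely $\mu$ has no atom at a date $y>0$ with $\psi_\mu(y|X)>0$. Moreover, Theorem 3.4(1) holds.*

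*Proof.* For $y>0$, the left limit of $\psi_\mu(\cdot|x)$ at $y$ is $e^{a\mu(\{y\})}\psi_\mu(y|x)$. Take $\delta(y)=(1-1/n)y$ in (2.1) and let $n\to\infty$. By bounded convergence,

$$
\mathbb E\int_{(0,\infty)}\big(1-e^{a\mu(\{y\})}\big)\psi_\mu(y|X)\,\mu(\mathrm dy)\ge0,
$$

which gives the first claim.

The substitution $r=aF_\mu(y)$ now shows that the integrals of $\psi_\mu(\cdot|X)$ with respect to $\mu$ over $(0,X]$ and $(X,\infty)$ are $B_-/a$ and $B_+/a$. If $p=0$, the first identity holds because both sides vanish. The date $0$ contributes $gP/a$, so $\bar\lambda=\mathbb EW$.

Finally, $\psi_\mu(0|X)=P$ and $\psi_\mu(n|X)\to Q$ as $n\to\infty$. We obtain (C1) from (2.1) by moving the date $0$ to $n$ and letting $n\to\infty$. Moving all positive dates to $0$ gives (C2), and moving them to $n$ gives (C3) in the limit. ∎

**Lemma 5.2.** *The regular laws form a convex and dense subset of the admissible laws. If $p\le e^{-a}$, every admissible law has $g=0$ almost surely. If $p>e^{-a}$, some regular law has $g>0$ almost surely.*

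*Proof.* Convexity follows from the definition.

If $p\le e^{-a}$, then $P<Q$ wherever $g>0$, so (C1) forces $g=0$. The law $\pi_*:=\delta_{(0,0)}$ is regular, because $m(a)>e^{-a}\ge p$.

If $p>e^{-a}$, let $g_1:=(a+\log p)/(1+q)\in(0,a)$. At $(g_1,g_1)$ we have $P=Q<B/(a-g_1)$, by (3.1). Therefore all three inequalities are strict for $\pi_*:=\delta_{(g,g)}$ when $g$ is slightly smaller than $g_1$.

Given an admissible law, mix it with a small multiple of $\pi_*$. The required inequalities become strict, and they survive a sufficiently fine approximation by a finitely supported law in $\{s<a\}$. When $p\le e^{-a}$ we take this approximation inside $\{g=0\}$. ∎

### Proof of Theorem 3.4

Part (3) follows from parts (1) and (2) and Lemma 5.2, since the values of $\mathbb E_\pi W$ on regular laws form an interval which is dense in $[\lambda^-,\lambda^+]$. It remains to prove (2).

Fix a regular $\pi$. We call the points $\omega=(g,s)$ of its support *states*, and we let $b>0$ be the minimum of $a-s$ over the states. We shall choose, in this order, a small $\varepsilon\le1$, a large $L\ge1$ and a small $\theta\le\varepsilon/2$.

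**Step 1: the cue.** Let $\Phi$ be the distribution function of $X$ and $\Phi^{-1}(v):=\inf\{y:\Phi(y)\ge v\}$. Let $\Lambda(t):=1/(1+e^{-\theta t})$. We measure dates on the clock

$$
c(y):=\Lambda^{-1}(\Phi(y))\in[-\infty,+\infty],
$$

and we put $\tau(t):=\Phi^{-1}(\Lambda(t))>0$ for $t\in\mathbb R$. Then $c(\tau(t))=t$, and $\tau(t)\le y$ if and only if $t\le c(y)$. The variable $T:=c(X)$ has density $h:=\Lambda'$, and $|(\log h)'|\le\theta$.

Cut $\mathbb R$ into cells of length $\theta$. Split each cell into intervals, one for each state $\omega$, carrying the fraction $\pi(\omega)$ of the $h$-mass of the cell. Let $\omega(x)$ be the state assigned to $x$. Then $\omega(T)$ has law exactly $\pi$.

The relative length of each interval differs from $\pi(\omega)$ by at most $e^{\theta^2}-1\le2\theta$. Let $k$ be an integrable function with finite total variation $\operatorname{Var}k$. Comparing $k$ with its mean on each cell, we get

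$$
\Big|\int_{\{x:\,\omega(x)=\omega\}}k-\pi(\omega)\int_{\mathbb R}k\Big|\le2\theta\big(\operatorname{Var}k+\|k\|_1\big). \tag{5.1}
$$

Let $G$ be the survival function on $[0,\infty)$ with hazard rate $L$ on $[0,L^{-2}]$ and $1$ afterwards. Its density $\ell:=-G'$ is decreasing. Since the hazard rate is nonincreasing and at least $1$,

$$
G(x)G(d)\le G(x+d)\le e^{-d}G(x)\qquad(x,d\ge0). \tag{5.2}
$$

For each state define

$$
n_\omega(x):=\begin{cases}(s-g)\,\varepsilon e^{\varepsilon x} & x\le0,\\ (a-s)\,\ell(x) & x>0,\end{cases}
\qquad
u_\omega(x):=\begin{cases}P\exp(-(s-g)e^{\varepsilon x}) & x\le0,\\ Q\exp((a-s)G(x)) & x>0.\end{cases}
$$

We have $0\le u_\omega\le1$, $u_\omega(-\infty)=P$ and $u_\omega(+\infty)=Q$. On each half-line $u_\omega'=-n_\omega u_\omega$ almost everywhere.

Given $T$, with $\omega(T)=(g,s)$, the signal consists of a label and a number.

- With probability $g/a$ it is $(\text{coarse},T+\zeta)$, where $\zeta$ has density $\frac{\sqrt\theta}{2}e^{-\sqrt\theta|x|}$.
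- Otherwise it is $(\text{fine},T+\xi)$, where $\xi$ has density $n_{\omega(T)}/(a-g)$.

This is a private cue. The strategy is to arrive at $0$ after a coarse signal, and at $\tau(t)$ after $(\text{fine},t)$. Under this strategy

$$
aF_\mu(y)=g+\int_{-\infty}^{c(y)-T}n_{\omega(T)}(x)\,\mathrm dx.
$$

Hence $(aF_\mu(0),aF_\mu(X))=\omega(T)$. Also $\psi_\mu(y|X)=u_{\omega(T)}(c(y)-T)$ unless $T=c(y)$, an event of conditional probability zero given any signal.

Consider an individual with signal $(\text{fine},t)$ who moves to clock time $t+d$, where $d\in[-\infty,+\infty]$. By Bayes' formula its expected gain is a positive multiple of

$$
D_t(d):=\int_{\mathbb R}\big[u_{\omega(t-x)}(x+d)-u_{\omega(t-x)}(x)\big]\,n_{\omega(t-x)}(x)\,w(x)\,\mathrm dx,
$$

where $w(x):=h(t-x)/h(t)\in[e^{-\theta|x|},e^{\theta|x|}]$. In Steps 2–4 we prove that $D_t(d)<0$ for all $t$ and all $d\ne0$. We omit the index $\omega$ when no confusion can arise.

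**Step 2: the averaged gain.** Let

$$
D(d):=\mathbb E_\pi\int_{\mathbb R}[u(x+d)-u(x)]\,n(x)\,\mathrm dx.
$$

We claim that, for small $\varepsilon$, there is $c_0>0$ such that for all $L$ and $d$

$$
D(d)\le-c_0(1-e^{-|d|}). \tag{5.3}
$$

By dominated convergence it suffices to consider finite shifts.

*Advancing by $d>0$.* For $x\le0$, $u(x)$ is a convex function of $e^{\varepsilon x}$, so $u(x-d)\le e^{-\varepsilon d}u(x)+(1-e^{-\varepsilon d})P$. This half-line contributes at most $(1-e^{-\varepsilon d})[(s-g)P-B_-]$.

For $0<x\le d$ we have $u(x-d)\le P$. By the first inequality in (5.2), the excess over $d$ of a variable with density $\ell$, given that it exceeds $d$, is stochastically larger than the variable itself. Thus $\int_d^\infty u(x-d)n(x)\mathrm dx\le G(d)B_+$, and the positive half-line contributes at most $-(1-G(d))[B_+-(a-s)P]$.

By (3.1) and (C2),

$$
\mathbb E_\pi[B_+-(a-s)P]>\mathbb E_\pi[(s-g)P-B_-]\ge0.
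$$

Since $1-G(d)\ge1-e^{-d}\ge1-e^{-\varepsilon d}$, it follows that

$$
D(-d)\le-(1-e^{-d})\,\mathbb E_\pi[B-(a-g)P].
$$

*Delaying by $d>0$.* For $x>0$, $u(x)$ is an increasing convex function of $G(x)$. By (5.2), $u(x+d)-Q\le e^{-d}(u(x)-Q)$. So the positive half-line contributes at most $-(1-e^{-d})[B_+-(a-s)Q]$. Letting $x\downarrow0$ we also obtain

$$
u(d)\le Q+e^{-d}\qquad(d>0). \tag{5.4}
$$

On the negative half-line, using (5.4),

$$
\begin{aligned}
\int_{-\infty}^0u(x+d)n(x)\,\mathrm dx&=e^{-\varepsilon d}B_-+(s-g)\int_0^du(x)\,\varepsilon e^{\varepsilon(x-d)}\mathrm dx\\
&\le e^{-\varepsilon d}B_-+(1-e^{-\varepsilon d})(s-g)Q+a\varepsilon(1-e^{-d}).
\end{aligned}
$$

Let $\alpha:=\mathbb E_\pi[B_+-(a-s)Q]$ and $\beta:=\max\{0,\mathbb E_\pi[(s-g)Q-B_-]\}$. We have shown that

$$
D(d)\le-(1-e^{-d})(\alpha-\beta-a\varepsilon).
$$

By (3.1) and the strict form of (C3), $\alpha>\beta$. This proves (5.3) for $\varepsilon<(\alpha-\beta)/a$.

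**Step 3: small shifts.** Let $0<d\le L^{-2}$. The following bounds hold in every state, so they apply directly to $D_t$.

For a delay, the integrand of $D_t(d)$ can be positive only on $(-d,0]$, where it is at most $a\varepsilon$. On $[1,3]$ we have $n\ge be^{-4}$ and $u\ge e^{-a}$, and on $[1,2]$ we have $w\ge e^{-2}$. Keeping the negative contribution of $[1,2]$,

$$
D_t(d)\le d\,(a\varepsilon-b^2e^{-a-10}).
$$

We fix $\varepsilon$ so small that this is negative and (5.3) holds. This choice does not depend on $L$.

For an advance, we split $D_t(-d)$ into three parts.

- For $x\le0$ we have $u(x-d)-u(x)\le da\varepsilon e^{\varepsilon x}$ and $nw\le a\varepsilon$. The contribution is at most $a^2d$.
- For $x>d$ we have $u(x-d)-u(x)\le da\,\ell(x-d)$ and $n(x)w(x)\le a\,\ell(x-d)e^x$. Since $\int_0^\infty\ell(x)^2e^x\mathrm dx\le e+1$, the contribution is at most $e(e+1)a^2d\le11a^2d$.
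- For $0<x\le d$ we have $u(x-d)\le pe^{-s+a/L}$ and $u(x)\ge e^{-s-a/L}$. For large $L$ this gives $u(x-d)-u(x)\le-qe^{-a}/2$. On this interval $nw\ge bLe^{-2}$.

Therefore

$$
D_t(-d)\le d\,\big(12a^2-\tfrac12Lbq\,e^{-a-2}\big),
$$

and we fix $L$ so large that this is negative.

**Step 4: large shifts.** Replacing $w$ by $1$ changes $D_t(d)$ by at most

$$
\sum_\omega\int n_\omega(x)\big(e^{\theta|x|}-1\big)\mathrm dx,
$$

which tends to $0$ with $\theta$. The functions $[u_\omega(\cdot+d)-u_\omega]\,n_\omega$ do not depend on $\theta$, and their variations and $L^1$ norms are bounded uniformly in $d$. By (5.1), $\sup_{t,d}|D_t(d)-D(d)|\to0$ as $\theta\to0$. In view of (5.3), for small $\theta$ we have $D_t(d)<0$ for all $t$ and all $|d|\ge L^{-2}$.

**Step 5: coarse signals.** If $g=0$ almost surely, these signals do not occur. Otherwise (C1) is strict. Given $(\text{coarse},z)$, the density of $T$ at $x$ is proportional to $g_{\omega(x)}k(x)$, where $k(x):=h(x)e^{-\sqrt\theta|z-x|}$.

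Let $\rho:=2\sqrt\theta$ and $K(t):=\int_{-\infty}^tk$. Since $|k'|\le\rho k$, we have $k\le\rho K(t)$ on $(-\infty,t]$, and the variation of $k\mathbf 1_{(-\infty,t]}$ is at most $2\rho K(t)$.

Suppose that the individual moves from date $0$ to clock time $t\in(-\infty,+\infty]$. It gains nothing if $T>t$. By (5.4) and (5.1), its expected gain is at most a positive multiple of

$$
\int_{-\infty}^t\Big[\big(g(Q-P)\big)_{\omega(x)}+ae^{-(t-x)}\Big]k(x)\,\mathrm dx\le K(t)\Big(\mathbb E_\pi[g(Q-P)]+a\rho+O(\theta)\Big).
$$

The error term is uniform in $z$ and $t$, so the gain is negative for small $\theta$.

We have proved that the strategy is an equilibrium, and that every change of clock time is strictly disadvantageous. If $f>0$ almost everywhere on $[0,\bar t_f]$, each clock time in $[-\infty,+\infty)$ corresponds to only one date. The optimal date is then unique.

**Step 6: accuracy.** Let $Z'$ be the numerical part of the signal, and let $\hat X:=\tau(Z')=\Phi^{-1}(\Lambda(Z'))$. Then

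$$
\mathbb E|\Lambda(Z')-\Phi(X)|\le\theta\,\mathbb E|Z'-T|\le\theta\,(\varepsilon^{-1}+\theta^{-1/2})\to0.
$$

Almost surely $\Phi^{-1}$ is continuous at $\Phi(X)$, with value $X$. Hence $\hat X\to X$ in probability, and the cue is $\eta$-accurate for small $\theta$. ∎

### Proof of Proposition 3.3

Condition on the public signal, so that $\mu$ and $g$ are deterministic. All expectations in this proof are conditional. The expected fitness at $y$ is

$$
\phi(y)=e^{-aF_\mu(y)}\big(p+\mathbb E[(e^{qs}-p)\mathbf 1_{\{X<y\}}]\big).
$$

Let $\lambda'$ be its maximum. Letting $y\to\infty$ gives $\lambda'\ge\mathbb EQ>0$. Since $\phi(y-)=e^{a\mu(\{y\})}\phi(y)$, there is no atom at a positive date. Moreover $g<a$, since otherwise $\lambda'=pe^{-a}<Q$.

For $r\in(g,a)$ let $y_r:=\inf\{y:aF_\mu(y)\ge r\}$. Then $aF_\mu(y_r)=r$, and $X<y_r$ if and only if $s<r$. The date $y_r$ is optimal for almost every $r$. By left continuity,

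$$
\lambda'e^r=p+\mathbb E[(e^{qs}-p)\mathbf 1_{\{s<r\}}]\qquad\text{for all } r\in(g,a].
$$

Compare the case $r=a$ with $\lambda'\ge\mathbb EQ=e^{-a}(p+\mathbb E[e^{qs}-p])$. This gives $\mathbb P(s=a)=0$ and $\mathbb EQ=\lambda'$. Hence the law of $s$ is

$$
\frac{\lambda'e^g-p}{e^{qg}-p}\,\delta_g+\frac{\lambda'e^r}{e^{qr}-p}\,\mathbf 1_{(g,a)}(r)\,\mathrm dr. \tag{5.5}
$$

Its total mass must be $1$. If $g=0$, this gives $\lambda'=1/(1+qC)$, and $\lambda'\ge p$ forces $pC\le1$. If $g>0$, then $\lambda'=\phi(0)=pe^{-g}$, so $g/a$ solves (2.2), which forces $pC>1$. In both cases $g=a\gamma$ and $\lambda'=\lambda(a,p)$. The law (5.5) is therefore the same for almost every signal, and for every public cue, including the trivial one. ∎

### Proof of Theorem 3.6

Since $\partial_sB=p(e^{-s}-e^{-ps})-qQ<0$, we have $W(g,s)\le W(g,g)$, with equality only if $s=g$. Write $W(g,g)=V(e^{-g})$, where

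$$
aV(v)=-pv\log v+v^p-e^{-a}v^{-q},\qquad v\in[e^{-a},1].
$$

The derivative

$$
aV'(v)=-p\log v+p(v^{-q}-1)+qe^{-a}v^{-1-q}
$$

is positive and strictly decreasing. So $V$ is strictly increasing and strictly concave. Moreover $V(1)=m(a)$, and

$$
a\big(V(e^{-g})-pe^{-g}\big)=(a-g)\,e^{-g}\big[e^{qg}m(a-g)-p\big]. \tag{5.6}
$$

Let $\pi$ be admissible and $\bar v:=\mathbb E_\pi e^{-g}$. Condition (C2) reads $\mathbb E_\pi W\ge\mathbb E_\pi P$. With Jensen's inequality it gives

$$
p\bar v\le\mathbb E_\pi W\le V(\bar v).
$$

By (5.6), $\bar v\le e^{-g_+}$. Thus $\mathbb E_\pi W\le V(e^{-g_+})$, with equality only for $\pi_+:=\delta_{(g_+,g_+)}$.

The law $\pi_+$ satisfies (C2) by (5.6), and (C3) strictly by (3.1). If $g_+>0$, then $P=B/(a-g_+)>Q$, so (C1) holds too. Hence $\lambda^+=V(e^{-g_+})$, which is the stated value. If $p<m(a)$, then $\pi_+$ is regular and Theorem 3.4(2) applies.

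Now let $p\ge m(a)$, and suppose that an equilibrium has outcome $\pi_+$. By Lemma 5.1, almost surely $F_\mu$ is continuous on $[0,\infty)$. Also $\mu((0,X])=0$. The function

$$
J(r):=\int_r^a\big(e^{qg_+-x}-pe^{-g_+}\big)\mathrm dx
$$

is strictly convex and vanishes at $g_+$ and at $a$, so it is negative in between. Apply (2.1), moving to $0$ all dates larger than a fixed $y\ge0$. This gives $\mathbb EJ(aF_\mu(y))\ge0$. Therefore, almost surely, $aF_\mu(y)\in\{g_+,a\}$ for all rational $y\ge0$. This is impossible for a continuous function which goes from $g_+$ to $a$. ∎

### Proof of Theorem 3.7

Let $R:=e^{-ps}-pe^{-s}$, so that $B=P+R-Q$.

*The lower bound.* Let $\pi$ be admissible. Adding (C1) and (C3) gives $\mathbb E_\pi Q\le\mathbb E_\pi W$. Moreover $aW+Q=gP+P+R\ge e^{-ps}$, so $\mathbb E_\pi e^{-ps}\le(1+a)\mathbb E_\pi W$. By Hölder's inequality,

$$
e^{-pa}=\mathbb E_\pi\big[Q^p(e^{-ps})^q\big]\le(\mathbb E_\pi Q)^p(\mathbb E_\pi e^{-ps})^q\le(1+a)^q\,\mathbb E_\pi W.
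$$

For $p=0$ the uninformed equilibrium attains this bound. This proves (1), and (3) for $p=0$. From now on $p>0$.

*The upper bound.* Let $s_1:=\max\{0,a+\log p\}/(1+q)$. For $s\in[s_1,a]$ let

$$
g(s):=\max\{0,\,a+\log p-qs\}.
$$

Then $g(s_1)=s_1$ and $g(s)\le s$, and along this curve $P=\min\{p,Q\}$. By (3.1), $B-(a-g)Q$ is positive at $s=s_1$ and nonpositive at $s=a$. Choose a point of the curve where it vanishes. There $P\le Q$ and $gP=gQ$, so the Dirac mass at this point is admissible and $W=Q$.

Put $x:=a-s$. Since $(a-g)Q=B\le e^{-ps}=e^xQ$ and $g\le a-qs$, we obtain

$$
\lambda^-\le Q=e^{-pa-qx},\qquad e^x\ge q(a-x). \tag{5.7}
$$

Using $x\le e^x-1$, we get $(1+q)e^x\ge q(1+a)$. The upper bound in (3) follows, because $(1+1/q)^q\le2$.

*Proof of (2).* Let $\pi_0$ be the outcome without information. Under $\pi_0$, $g$ equals the constant $g_0=\max\{0,\log(p/\lambda)\}$, and by (5.5) the law of $s$ has a positive density on $(g_0,a)$. The proof of Proposition 3.3 gives $\mathbb E_{\pi_0}Q=\lambda$. Since $\mathbb E_{\pi_0}W=\lambda$ and $g_0P=g_0\lambda$, we also have $\mathbb E_{\pi_0}B=(a-g_0)\lambda$.

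For $0<p<1$ the functions $1$, $Q$ and $R$ of $s$ are linearly independent on every interval. Consequently the point $(\mathbb E_{\pi_0}Q,\mathbb E_{\pi_0}R)$ lies in the interior of the convex hull of

$$
\{(Q(s),R(s)):g_0<s\le a\}.
$$

Indeed, otherwise a supporting line through this point would carry the whole law of $(Q,R)$, contradicting the linear independence. A neighbourhood of the point is therefore contained in the convex hull of finitely many points of the curve. Their parameters are all at least $s_0$, for some $s_0>g_0$.

Take $\lambda'<\lambda$ close to $\lambda$. Set $g':=\max\{0,\log(p/\lambda')\}<s_0$ and $P':=pe^{-g'}=\min\{p,\lambda'\}$. By continuity, there is a law of $s$ on $[s_0,a]$ with

$$
\mathbb EQ=\lambda',\qquad\mathbb ER=(a-g'+1)\lambda'-P'.
$$

Together with $g=g'$, it defines a law on $\Delta$ for which $\mathbb EB=(a-g')\lambda'$. Conditions (C1) and (C3) hold with equality, and (C2) holds because $P'\le\lambda'$. Hence $\lambda^-\le\mathbb EW=\lambda'<\lambda$. The statement about cues follows from Theorem 3.4(3). ∎

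### Proof of Proposition 3.8

Since $\gamma\to p$, the integral in (2.2) is asymptotic to $e^{pa}/p$. Thus $\lambda\sim pe^{-pa}$.

For large $a$ we have $p>m(a)$ and $e^{qg_+}=p/m(a-g_+)\le p/m(a)$. So $g_+=O(\log a)$, and therefore $e^{qg_+}\sim pa$. This gives the formula for $\lambda^+$.

In (5.7), considering separately $x\le\log a$ and $x>\log a$, we find $e^x\ge q(a-\log a)$. Hence $\lambda^-\le(1+o(1))(qa)^{-q}e^{-pa}$.

For the opposite bound, let $\pi$ be admissible. By (C1) and the inequality $P-Q\ge Q\log(P/Q)$,

$$
a\,\mathbb E_\pi W\ge\mathbb E_\pi[gQ+P-Q+R]\ge\mathbb E_\pi[Q\log(p/Q)+R]\ge\mathbb E_\pi[(pa+\log p)Q+R].
$$

Uniformly on $s\ge a/2$, the last integrand is at least $(1-o(1))(paQ+e^{-ps})$. The weighted arithmetic–geometric mean inequality gives

$$
paQ+e^{-ps}\ge(aQ)^p(e^{-ps}/q)^q=a^pq^{-q}e^{-pa}.
$$

On $s<a/2$, for large $a$, the integrand is at least $R\ge qe^{-pa/2}$, which is larger still. Dividing by $a$ completes the proof. ∎

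### Proof of Corollary 3.9

Part (1) follows from Lemmas 5.1 and 5.2. In case (2), the law $\delta_{(0,0)}$ is regular, and Lemma 5.2 gives a regular law with $g>0$. Theorem 3.4(2) applies to both. In case (3), an equilibrium with $g=0$ almost surely would satisfy $\bar\lambda\ge p\ge m(a)\ge\lambda^+$, by (C2). It would then attain $\lambda^+$, contrary to Theorem 3.6. ∎

### Proof of Proposition 3.10

Use the clock $-k\log(1-y)$. On it the disturbance time $T$ is exponential with rate $1/k$, and the signal is $T+\xi$, where $\xi$ is an independent exponential variable with rate $1$. Under the proposed strategy, arriving a time $x>0$ after $T$ gives the fitness $u(x):=\exp(-a(1-e^{-x}))$. So $\bar\lambda=\int_0^\infty u(x)e^{-x}\mathrm dx=m(a)$. Since $u$ is decreasing, a delay is never profitable.

Given the signal $t$, the density of $\xi$ is proportional to $e^{-\beta x}$ on $[0,t]$, where $\beta:=1-1/k$. The expected fitness at clock time $r\in[0,t]$, minus $p$, is a positive multiple, not depending on $r$, of

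$$
I(r):=e^{\beta r}\int_0^r(u(x)-p)\,e^{-\beta x}\mathrm dx.
$$

Using again that $u$ is decreasing,

$$
e^{-\beta r}I'(r)=\int_0^\infty\big(u(\min\{x,r\})-p\big)\beta e^{-\beta x}\mathrm dx\ge\beta\,m(a)-p\ge0.
$$

Hence $r=t$ is optimal. ∎

## References

[1] D. Abreu, M. K. Brunnermeier, Bubbles and crashes, *Econometrica* 71 (2003), 173–204.

[2] R. Arnott, A. de Palma, R. Lindsey, Does providing information to drivers reduce traffic congestion?, *Transportation Research A* 25 (1991), 309–318.

[3] D. Bergemann, B. Brooks, S. Morris, First-price auctions with general information structures: implications for bidding and revenue, *Econometrica* 85 (2017), 107–143.

[4] D. Bergemann, S. Morris, Bayes correlated equilibrium and the comparison of information structures in games, *Theoretical Economics* 11 (2016), 487–522.

[5] D. Bertacchi, F. Zucca, R. Ambrosini, The timing of life history events in presence of soft disturbances, arXiv:1504.04272.

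[6] H. Carlsson, E. van Damme, Global games and equilibrium selection, *Econometrica* 61 (1993), 989–1018.

[7] D. Cohen, Optimizing reproduction in a randomly varying environment when a correlation may exist between the conditions at the time a choice has to be made and the subsequent outcome, *J. Theor. Biol.* 16 (1967), 1–14.

[8] G. Englander, L. Karp, L. Simon, The value of information in a congested fishery, World Bank Policy Research Working Paper 10543 (2023).

[9] N. Heydaribeni, K. Savla, Information design for a non-atomic service scheduling game, arXiv:2110.00090.

[10] Y. Iwasa, S. A. Levin, The timing of life history events, *J. Theor. Biol.* 172 (1995), 33–42.

[11] F. Koessler, M. Scarsini, T. Tomala, Convergence and correlation in large games, arXiv:2107.06312.

[12] H. Kokko, Competition for early arrival in migratory birds, *J. Anim. Ecol.* 68 (1999), 940–950.

[13] J. M. McNamara, Z. Barta, M. Klaassen, S. Bauer, Cues and the optimal timing of activities under environmental changes, *Ecology Letters* 14 (2011), 1183–1190.
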